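\documentclass[11pt]{article}
\usepackage{times,fullpage}
\usepackage{amsthm,amsfonts,amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\Pr}{\mathbf{Pr}}
\newcommand{\eps}{\epsilon}
\newcommand{\chow}{\mathrm{Chow}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\title{Low-Degree Chow Parameters Robustly Determine Functions of Halfspaces\\ under Every Log-Concave Distribution}
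\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The degree-$d$ Chow parameters of a function are its correlations with the polynomials of degree at most $d$. Diakonikolas and Kane showed that they determine a degree-$d$ polynomial threshold function robustly, with bounds independent of the dimension. Results of this kind start from a polynomial that has the same sign as the function. For an intersection of two halfspaces in the plane there is already no such polynomial, of any degree.

We prove a robust Chow theorem that needs no sign-representation. Let $\mu$ be any log-concave distribution on $\R^n$. Let $f$ and $g$ be functions of norm at most $1$, each of which is a polynomial of degree at most $r$ on every part of some partition of $\R^n$ into $M$ convex sets. We show that for some $d=\poly(M,r)$, if the degree-$d$ Chow parameters of $f$ and $g$ are $(\eps/d)^{O(d)}$-close, then $f$ and $g$ are $\eps$-close. The degree depends on none of $n$, $\eps$ and $\mu$. The theorem covers intersections and decision trees of halfspaces, arbitrary functions of halfspaces, and ReLU networks of any depth.

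For Boolean functions of $k$ halfspaces we determine the degree that is needed in three settings. It is $2^{\Theta(k)}$ over all log-concave distributions. It is $\Theta(k)$ for the Gaussian distribution. On the hypercube no bounded degree suffices, even for intersections of two halfspaces. In the Gaussian case we also obtain a reconstruction algorithm that runs in polynomial time for every fixed $k$.
\end{abstract}

\section{Introduction}

This paper asks which functions, beyond polynomial threshold functions, are determined by a bounded number of their moments. We first explain why the classical argument stops at a single threshold gate, and then state our results.

\subsection{Background}

Fix a distribution $\mu$ on $\R^n$ with finite moments. Expectations and norms are taken with respect to $\mu$, and we write $\dist(f,g)=\E|f-g|$.

\begin{definition}
The \emph{degree-$d$ Chow parameters} of $f\in L^2(\mu)$ are the numbers $\E[fq]$, where $q$ ranges over an orthonormal basis of the polynomials of degree at most $d$. The Euclidean distance between the parameters of $f$ and those of $g$ is
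\[
\chow_d(f,g)=\sup\{\E[(f-g)q] : \deg q\le d,\ \|q\|_2\le 1\}.
\]
\end{definition}

A degree-$d$ polynomial threshold function (PTF) is a function $f=\sign(p)$ with $\deg p\le d$. A halfspace is a degree-$1$ PTF. Chow~\cite{Chow} and Bruck~\cite{Bruck} observed that no other $[-1,1]$-valued function $g$ has the same degree-$d$ Chow parameters as $f$. The reason is the identity
\begin{equation}\label{eq:chow}
\E[(f-g)\,p]=\E\big[|f-g|\cdot|p|\big].
\end{equation}
In applications the parameters are only estimated, so one needs a \emph{robust} statement, in which small Chow distance forces small distance. On the hypercube, dimension-free statements of this type were proved in~\cite{OS,DDFS} for halfspaces and by Diakonikolas and Kane~\cite{DK} for all degrees. For log-concave distributions they follow from~\eqref{eq:chow} and anti-concentration~\cite{DKS}. These theorems underlie algorithms for learning with malicious noise and for learning from partially observed examples.

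As soon as two threshold gates are combined, \eqref{eq:chow} is no longer available. Consider a quadrant in the Gaussian plane. A polynomial that changes sign across the positive half of an axis vanishes to odd order along that axis, so it changes sign across the negative half as well. Thus the quadrant is not a PTF of any degree. By duality, for every $d$ it shares its degree-$d$ Chow parameters with other bounded functions. The usual remedy is to approximate $f$ by a polynomial (see, e.g.,~\cite{KOS}). The degree then grows as $\eps\to0$, and the number of parameters is no longer polynomial in $n$ and $1/\eps$.

A learner, however, only has to tell the target apart from other members of the same class. This leads to the following question.

\medskip
\noindent\textbf{Question.} Is a function built from a bounded number of halfspaces robustly determined, among such functions, by its Chow parameters of bounded degree?

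\subsection{Our Results}

We show that the answer is yes under every log-concave distribution, and for a considerably larger class of functions.

\begin{definition}
A function $f:\R^n\to\R$ is \emph{$(M,r)$-piecewise} if $\R^n$ can be partitioned, up to null sets, into at most $M$ convex sets on each of which $f$ is a polynomial of degree at most $r$. It is a \emph{function of $k$ halfspaces} if $f=\Psi(\sign\,\ell_1,\dots,\sign\,\ell_k)$ for some non-constant affine functions $\ell_i$ and some $\Psi:\{\pm1\}^k\to\R$.
\end{definition}

An intersection of $k$ halfspaces is $(k+1,0)$-piecewise. A decision tree of halfspaces with $M$ leaves is $(M,0)$-piecewise, and so is an $M$-class linear classifier. A function of $k$ halfspaces is $(2^k,0)$-piecewise. A network with $k$ ReLU or threshold gates, of any depth and with any weights and biases, is $(2^k,1)$-piecewise.

Throughout, $C$ denotes a sufficiently large universal constant and $0<\eps\le 1$.

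\begin{theorem}[Main Result]\label{thm:main}
For all $M\ge1$ and $r\ge0$ there is $d=\tilde O(M^6(r+1)^2)$ with the following property. Let $\mu$ be any log-concave distribution on $\R^n$, and let $f,g$ be $(M,r)$-piecewise functions with $\|f\|_2,\|g\|_2\le1$. If $\dist(f,g)\ge\eps$, then
\[
\chow_d(f,g)\ge\big(\eps/(Cd)\big)^{2d+1}.
\]
\end{theorem}

Since $d$ does not depend on $\eps$, the exact degree-$d$ parameters determine $f$ exactly within the class. For fixed $M$ and $r$, both the number of parameters and the required precision are polynomial. The partitions of $f$ and $g$ need not be related, and no general position or margin is assumed. The density of $\mu$ need not be smooth or algebraic. Counting dimensions on the real line shows that $d\ge(2M-1)(r+1)-1$ is necessary, so the degree is optimal up to a polynomial.

For intersections of halfspaces, the competitor may be any convex set.

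\begin{theorem}[Polyhedra among Convex Sets]\label{thm:convex}
There is $d=\tilde O(k^3)$ with the following property. Let $\mu$ be log-concave, let $P$ be an intersection of $k$ halfspaces, and let $K$ be any convex set. If $\mu(P\triangle K)\ge\eps$, then $\chow_d(1_P,1_K)\ge(\eps/(Cd))^{2d+1}$.
\end{theorem}

For arbitrary functions of $k$ halfspaces, Theorem~\ref{thm:main} gives degree $2^{O(k)}$. We show that the exponential growth is real, and that it disappears for the Gaussian distribution.

\begin{theorem}[Exponential Degree Is Necessary]\label{thm:lower}
If $(2d+1)^2\le2^s$, then there are a log-concave distribution on $\R^{2s+4}$ and Boolean functions $f,g$ of $4s+2$ halfspaces such that $\dist(f,g)>0$ and $\chow_d(f,g)=0$.
\end{theorem}

\begin{theorem}[Gaussian Distribution]\label{thm:gauss}
Let $\mu=N(0,I_n)$, and let each of $f,g$ be a $[-1,1]$-valued function of $k$ halfspaces. If $\dist(f,g)\ge\eps$, then $\chow_{2k}(f,g)\ge\big(\eps/(Ck^{3/2})\big)^{2k+1}$.
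\end{theorem}

The degree $2k$ is exactly optimal, and the exponent of $\eps$ is optimal up to an additive $2$ (Remark~\ref{rem:tight}). On the hypercube the answer to our question is no, so the theorem of~\cite{DK} does not extend even to an AND of two gates.

\begin{theorem}[Failure on the Hypercube]\label{thm:cube}
For every $d\ge 1$ there are $n$ and two disjoint nonempty subsets of $\{\pm1\}^n$, each an intersection of two halfspaces, that have the same degree-$d$ Chow parameters under the uniform distribution.
\end{theorem}

\paragraph{Algorithmic Applications.}
Theorem~\ref{thm:main} is information-theoretic. It shows that one fixed list of $n^{O(d)}$ correlations suffices for learning, which gives polynomial sample complexity in the restricted focus of attention model (Corollary~\ref{cor:rfa}). We do not obtain an efficient reconstruction algorithm for general log-concave distributions. For the Gaussian distribution we do.

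\begin{theorem}[Reconstruction from Chow Parameters]\label{thm:alg}
Let $\mu=N(0,I_n)$ and let $f$ be an unknown Boolean function of $k$ halfspaces. There is an algorithm that is given the degree-$2k$ Chow parameters of $f$ up to Euclidean error $\kappa=(\eps/(Ck^{3/2}))^{2k+1}$, runs in time $\poly(n^k)+(2k/\eps)^{O(k^3)}$, and with probability $9/10$ outputs a Boolean function $h$ of $k$ halfspaces with $\dist(f,h)\le\eps$.
\end{theorem}

This yields a proper learner for the same class that tolerates nasty noise (Corollary~\ref{cor:nasty}).

\subsection{Related and Prior Work}

Diakonikolas, Kane and Stewart~\cite{DKS} showed that, under the Gaussian distribution, the degree-$2$ Chow parameters of an intersection of halfspaces reveal its relevant subspace. Diakonikolas and Kane~\cite{DK24} used Gaussian moments of degree $O(k)$ to learn linear combinations of $k$ ReLUs without biases. Tikhonov and Vasilyan~\cite{TV} gave a proper agnostic learner for functions of $k$ Gaussian halfspaces, based on polynomials of degree $\poly(k/\eps)$. Very recently, V\'ari-Kakas and Wiedmer~\cite{VW} recovered the mean and covariance of a Gaussian truncated to a function of $k$ halfspaces from moments of degree $O(k)$. Their method does not recover the truncation set.

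There is also a geometric literature on recovering shapes from moments. Gravin et al.~\cite{GLPR,GPSS} reconstruct polytopes with constant or polynomial density, with bounds in terms of the number of vertices. Lasserre and Putinar~\cite{LP} use Stokes' formula to find a polynomial that vanishes on the boundary of a set. Kousholt and Schulte~\cite{KS} apply~\eqref{eq:chow} to convex bodies cut out by one polynomial inequality. Those of these methods that go beyond~\eqref{eq:chow} rely on exact formulas for the underlying measure, which a general log-concave distribution does not have. To our knowledge, even the exact form of Theorem~\ref{thm:main} is new.

\subsection{Our Techniques}

Write $F=f-g$. To replace~\eqref{eq:chow}, we look for low-degree polynomials $q$ and $W$ with $|q|\le W$ and $\E[Fq]\ge\frac12\E[|F|W]$. The sign of $q$ may be wrong at some points, provided those points carry little of the measure $|F|W\,d\mu$.

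The sign of $F$ is a function of the signs of a few polynomials $h_1,\dots,h_k$. Newman's rational functions~\cite{Newman} approximate $\sign(h)$ when $|h|$ lies in a window $[a,b]$, with degree logarithmic in $b/a$. Beigel, Reingold and Spielman~\cite{BRS} combined such approximations by clearing denominators. Used directly, this method needs a window that grows as $\eps\to0$, because $F$ may live on very thin pieces.

Our observation is that, on one convex piece, each $|h_e|$ has essentially one order of magnitude, however thin the piece is. This holds because $\mu$ remains log-concave when it is conditioned on a convex set. We therefore use a separate short window for each piece. Clearing denominators reweights the measure, and could in principle move all of it outside the windows. We prevent this by multiplying further by $\prod_e h_e^N$, where $N$ is the degree of each denominator. The resulting weight has degree comparable to its order of vanishing. It follows that the logarithmic length of the windows need only grow like $\log N$, so the parameters can be chosen consistently.

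For Theorem~\ref{thm:lower} we show that $k$ hyperplanes can create $2^{\Omega(k)}$ different orders of magnitude. Each monomial is then dominated by one group of cells. Its main term cancels by symmetry, and a small perturbation of the density cancels the rest.

Theorem~\ref{thm:gauss} follows from an exact formula for the value of $F$ on a cell in terms of low-degree moments. It was suggested by the theory of hypergeometric integrals of arrangements, where pairings between cells and logarithmic forms are known to be non-degenerate~\cite{Aomoto,Varchenko,CM}. We give a direct proof by computing the topological degree of the central path map of interior point methods~\cite{KMNY}. This proof yields bounds that are uniform over all arrangements.

Theorem~\ref{thm:cube} starts from the moment-matching distributions that come from the lower bound of Minsky and Papert~\cite{MP}. We turn them into uniform distributions on solutions of linear equations, using Barrington's theorem~\cite{Barrington} and Kilian's randomization of branching programs~\cite{Kilian}.

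\subsection{Organization}

Section~\ref{sec:prelims} records the estimates we need. Theorems~\ref{thm:main} and~\ref{thm:convex} are proved in Section~\ref{sec:main}, Theorem~\ref{thm:gauss} in Section~\ref{sec:gauss}, and Theorems~\ref{thm:lower} and~\ref{thm:cube} in Section~\ref{sec:lower}. Section~\ref{sec:apps} gives the applications and Section~\ref{sec:conc} lists open problems.

\section{Preliminaries}\label{sec:prelims}

\paragraph{Notation.}
We write $[k]=\{1,\dots,k\}$ and use $|x|$ for the Euclidean norm. Boolean functions take values in $\{\pm1\}$. A distribution on $\R^n$ is \emph{log-concave} if it has a density $e^{-V}$ with $V:\R^n\to\R\cup\{+\infty\}$ convex. Conditioning such a distribution on a convex set of positive measure gives another one. The zero set of a nonzero polynomial is a null set.

\paragraph{Useful Probability Bounds.}
We use two inequalities of Carbery and Wright.

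\begin{fact}[\cite{CW}, Theorems 7 and 8]\label{fact:cw}
There is a universal constant $c_0\ge1$ such that for every log-concave $\nu$, every nonzero polynomial $h$ of degree at most $r$, where $r\ge1$, and all $p\ge1$ and $\tau>0$,
\[
\big(\E_\nu|h|^p\big)^{1/p}\le(c_0p)^r\,\E_\nu|h|
\qquad\text{and}\qquad
\Pr_\nu\big[|h|\le\tau\,\E_\nu|h|\big]\le c_0r\tau^{1/r}.
\]
\end{fact}

\begin{corollary}\label{cor:weight}
Let $\mu$ be log-concave and let $W\ge0$ be a nonzero polynomial of degree at most $d$. If $\|F\|_2\le2$ and $\E|F|\ge\eps$, then $\E[|F|W]\ge\frac\eps2\big(\eps^2/(32c_0^2d)\big)^d\,\|W\|_2$.
\end{corollary}

\begin{proof}
Let $\tau=(\eps^2/(16c_0d))^d$. The event $W\le\tau\E[W]$ has probability at most $\eps^2/16$, so by Cauchy--Schwarz it contributes at most $\eps/2$ to $\E|F|$. Hence $\E[|F|W]\ge\frac\eps2\tau\E[W]$. Finally, $\E[W]\ge(2c_0)^{-d}\|W\|_2$.
\end{proof}

\section{Main Structural Result: Proof of Theorem~\ref{thm:main}}\label{sec:main}

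In Section~\ref{ssec:weight} we construct the weight $W$ and the approximate sign functions. We deduce Theorem~\ref{thm:main} in Section~\ref{ssec:finish} and Theorem~\ref{thm:convex} in Section~\ref{ssec:convex}.

\subsection{Approximating Signs with Respect to Their Own Denominator}\label{ssec:weight}

The distributions in the next proposition are unrelated to one another. In particular, their scales may differ by arbitrarily large factors.

\begin{proposition}\label{prop:sign}
Let $M,k,r,m\ge1$ be integers. Let $\nu_1,\dots,\nu_M$ be log-concave distributions on $\R^n$, and let $h_1,\dots,h_k$ be nonzero polynomials of degree at most $r$. Then there are a nonzero polynomial $W\ge0$ and functions $R_1,\dots,R_k:\R^n\to[-1,1]$ such that:
\begin{itemize}
\item[(i)] For every $S\subseteq[k]$, the product $W\prod_{e\in S}R_e$ is a polynomial of degree $O(mMk^2r^2\log(2mMkr))$.
\item[(ii)] For every $e\in[k]$, we have $R_eh_e\ge0$ everywhere.
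\item[(iii)] For all $j\in[M]$, $e\in[k]$ and $H\in\{1,|h_1|,\dots,|h_k|\}$,
\[
\E_{\nu_j}\big[HW\,|R_e-\sign\,h_e|\big]\le3\cdot9^{-m}\,\E_{\nu_j}[HW].
\]
\end{itemize}
\end{proposition}

\begin{proof}
Let $L$ be the least positive integer such that, with $N=2mM(2L+1)$,
\begin{equation}\label{eq:L}
L\ge1+4kr\log_2(16c_0^2Nk^2r).
\end{equation}
The right side is logarithmic in $L$, so $L=O(kr\log(2mMkr))$. Let $t_{ej}=\E_{\nu_j}|h_e|>0$, and define univariate polynomials
\[
\rho_e(u)=\prod_{j=1}^M\ \prod_{s=-L}^{L}(2^st_{ej}+u)^{2m},
\qquad
w_e(u)=u^N\big(\rho_e(u)+\rho_e(-u)\big).
\]
The polynomial $\rho_e$ is nonnegative, is positive on $[0,\infty)$, and has even degree $N$. Set
\[
R_e=\frac{\rho_e(h_e)-\rho_e(-h_e)}{\rho_e(h_e)+\rho_e(-h_e)},
\qquad
W=\prod_{e=1}^kw_e(h_e).
\]
Then $|R_e|\le1$, and (i) holds with degree at most $2Nkr$. Since $\rho_e(-u)\le\rho_e(u)$ for $u\ge0$, we also get (ii). In particular $|R_e-\sign\,h_e|\le1$ everywhere.

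To prove (iii), fix $j$ and put $U_e=|h_e|/t_{ej}$. Let $B$ be the event that $U_e\notin[2^{-L},2^L]$ for some $e$. Outside $B$, for each $e$ one of the numbers $\theta=2^st_{ej}$ satisfies $\theta\le|h_e|\le2\theta$. For this number $0\le(|h_e|-\theta)/(|h_e|+\theta)\le1/3$. Hence $\rho_e(-|h_e|)\le9^{-m}\rho_e(|h_e|)$, which gives $|R_e-\sign\,h_e|\le2\cdot9^{-m}$. So (iii) follows from the next claim.

\begin{claim}
We have $\E_{\nu_j}[HW1_B]\le9^{-m}\,\E_{\nu_j}[HW]$.
\end{claim}

\begin{proof}
The claim is unaffected by scaling $H$ and $W$. We may therefore assume that $H\in\{1,U_1,\dots,U_k\}$, and we divide $W$ by $\prod_ew_e(t_{ej})$. Each $w_e$ is even, has nonnegative coefficients, and involves only powers between $N$ and $2N$. Thus
\begin{equation}\label{eq:sandwich}
\prod_e\min(U_e^N,U_e^{2N})\le W\le\prod_e\max(U_e^N,U_e^{2N}).
\end{equation}
Let $\tau=(2c_0kr)^{-r}\le1/2$. By Fact~\ref{fact:cw} and a union bound, with probability at least $1/2$ all the $U_e$ exceed $\tau$. Therefore
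\[
\E_{\nu_j}[HW]\ge\tfrac12\tau^{2Nk+1}\ge(2c_0kr)^{-4Nkr}.
\]
Now let $U=\max(1,U_1,\dots,U_k)$. If some $U_e<2^{-L}$, then~\eqref{eq:sandwich} gives $W\le2^{-LN}U^{2Nk}$. If some $U_e>2^L$, it gives $W\le U^{2Nk}\le2^{-LN}U^{2Nk+N}$. As $H\le U$, in both cases $HW\le2^{-LN}U^{4Nk}$. By Fact~\ref{fact:cw},
\[
\E_{\nu_j}[HW1_B]\le2^{-LN}(k+1)(4c_0Nk)^{4Nkr}\le2^{-LN}(8c_0Nk)^{4Nkr}.
\]
The ratio of the two expectations is at most $2^{-LN}(16c_0^2Nk^2r)^{4Nkr}$. By~\eqref{eq:L}, this is at most $2^{-N}\le2^{-6m}\le9^{-m}$.
\end{proof}

This proves Proposition~\ref{prop:sign}.
\end{proof}

\subsection{Completing the Proof}\label{ssec:finish}

We may assume $r\ge1$. Let $F=f-g$, and let $\{A_i\}$ and $\{B_j\}$ be the partitions for $f$ and $g$, with parts of Lebesgue measure zero discarded. Two parts of the same partition are convex and have disjoint nonempty interiors, so a non-constant affine function separates them. Choose one for each such pair. This gives at most $M^2$ affine functions.

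On each convex set $\Gamma=A_i\cap B_j$, the function $F$ equals a polynomial $p_\Gamma$ of degree at most $r$. Call $\Gamma$ a \emph{piece} if $\mu(\Gamma)>0$ and $p_\Gamma\ne0$, and let $\nu_\Gamma$ be $\mu$ conditioned on $\Gamma$. There are at most $M^2$ pieces, and $F=0$ almost everywhere outside them.

Let $h_1,\dots,h_k$, where $k\le2M^2$, list the separating functions and the polynomials $p_\Gamma$ of the pieces. For almost every $x$, the signs of the separating functions determine which set $A_i\cap B_j$ contains $x$. If this set is a piece $\Gamma$, then the sign of $p_\Gamma(x)$ is the sign of $F(x)$. So there is $\Theta:\{\pm1\}^k\to[-1,1]$ with
\[
F\cdot\Theta(\sign\,h_1,\dots,\sign\,h_k)=|F|\qquad\text{almost everywhere.}
\]
Extend $\Theta$ multilinearly to $[-1,1]^k$. The extension takes values in $[-1,1]$ and is $1$-Lipschitz in each variable.

Apply Proposition~\ref{prop:sign} to the distributions $\nu_\Gamma$ and the polynomials $h_e$, with $m=\lceil\log_9(6k)\rceil$, and let
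\[
q=W\cdot\Theta(R_1,\dots,R_k).
\]
By (i), $q$ and $W$ are polynomials of degree at most some $d=\tilde O(M^6r^2)$ that depends only on $M$ and $r$. Also $|q|\le W$. On each piece, (iii) with $H=|p_\Gamma|$ gives
\[
\E_{\nu_\Gamma}\big[|F|W-Fq\big]
\le\sum_{e=1}^k\E_{\nu_\Gamma}\big[|p_\Gamma|\,W\,|R_e-\sign\,h_e|\big]
\le\tfrac12\E_{\nu_\Gamma}\big[|F|W\big].
\]
Multiplying by $\mu(\Gamma)$ and summing over the pieces, we get $\E[Fq]\ge\frac12\E[|F|W]$. Since $\|q\|_2\le\|W\|_2$, Corollary~\ref{cor:weight} yields
\[
\chow_d(f,g)\ge\frac\eps4\Big(\frac{\eps^2}{32c_0^2d}\Big)^d\ge\Big(\frac{\eps}{Cd}\Big)^{2d+1}.
\]
This proves Theorem~\ref{thm:main}.\qed

\subsection{Polyhedra among Convex Sets: Proof of Theorem~\ref{thm:convex}}\label{ssec:convex}

Here $P\setminus K$ need not be a union of few convex sets. We use property (ii) to make $q$ nonnegative on all of $P$.

Let $F=1_P-1_K$. If $\mu(K\setminus P)<\eps/3$, then $\E[F]\ge\eps/3$ and we are done. Otherwise, write $P=\{\ell_1,\dots,\ell_k\ge0\}$ and partition $K\setminus P$ into the convex sets
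\[
K_j=K\cap\{\ell_1,\dots,\ell_{j-1}\ge0\}\cap\{\ell_j<0\}.
\]
Discard those of measure zero, and let $\nu_j$ be $\mu$ conditioned on $K_j$. Apply Proposition~\ref{prop:sign} to the list $\ell_1,\dots,\ell_k,\ell_1,\dots,\ell_k$, with $m=\lceil\log_9(12k)\rceil$. Then
\[
q=W\sum_{e=1}^k\tfrac12R_e(1-R_{e+k})
\]
is a polynomial of degree at most $d=\tilde O(k^3)$, and $|q|\le kW$. By (ii), $q\ge0$ almost everywhere on $P$.

Let $s_e=\sign\,\ell_e$. Outside $P$ we have $\sum_e\frac12s_e(1-s_e)\le-1$. The $e$-th term of this sum differs from $\frac12R_e(1-R_{e+k})$ by at most $|R_e-s_e|+|R_{e+k}-s_e|$. So (iii) with $H=1$ gives $\E_{\nu_j}[q]\le-\frac12\E_{\nu_j}[W]$ for each $j$. Therefore
\[
\E[Fq]=\E[1_{P\setminus K}\,q]-\E[1_{K\setminus P}\,q]\ge\tfrac12\E[1_{K\setminus P}W].
\]
Corollary~\ref{cor:weight}, applied to $1_{K\setminus P}$ and $\eps/3$, finishes the proof.\qed

\section{The Gaussian Distribution: Proof of Theorem~\ref{thm:gauss}}\label{sec:gauss}

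In this section $\mu=N(0,I_n)$, with density $\varphi$. Let $\ell_i(x)=\la a_i,x\ra+b_i$ for $i\in[m]$, where $|a_i|=1$. We write $\ell(x)=Ax+b$ and $\ell_S=\prod_{i\in S}\ell_i$. Let $G=AA^{\top}$, and let $G_I$ be its principal submatrix indexed by $I$, with $\det G_\emptyset=1$.

\begin{proposition}[Inversion Formula]\label{prop:inv}
Let $F=\Psi(\sign\,\ell_1,\dots,\sign\,\ell_m)$, and suppose that the cell $\Gamma=\{\ell_1,\dots,\ell_m>0\}$ is nonempty. Then the value of $F$ on $\Gamma$ is
\[
F_\Gamma=\sum_{I\subseteq[m]}\gamma_I\,\E\big[F\,\ell_{[m]\setminus I}\big],
\qquad\text{where}\quad
\gamma_I=\det G_I\int_{(0,\infty)^m}\Big(\prod_{i\in I}t_i\Big)e^{-|A^\top t|^2/2-\la b,t\ra}\,dt.
\]
Moreover, $0\le\gamma_I\le1/\E[1_\Gamma\,\ell_{[m]}]$ for every $I$.
\end{proposition}

\begin{proof}
We first bound the coefficients. Let $z\in\Gamma$ maximize $\ell_{[m]}(x)e^{-|x|^2/2}$ over $\Gamma$. Since $\log\ell_{[m]}$ is concave on $\Gamma$, every $x\in\Gamma$ satisfies
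\[
\ell_{[m]}(x)e^{-|x|^2/2}\le\ell_{[m]}(z)e^{-|z|^2/2}\,e^{-|x-z|^2/2}.
\]
Integrating gives $\E[1_\Gamma\ell_{[m]}]\le\ell_{[m]}(z)e^{-|z|^2/2}$.

The exponent in the definition of $\gamma_I$ equals $|z|^2/2-|A^\top t-z|^2/2-\la\ell(z),t\ra$, so the integral converges. Suppose that $\det G_I>0$. For $i\in I$ we use $t_ie^{-\ell_i(z)t_i}\le1/(e\,\ell_i(z))$. The integral of $e^{-|A^\top t-z|^2/2}$ over $(t_i)_{i\in I}$ is at most $(2\pi)^{|I|/2}/\sqrt{\det G_I}$. Each remaining variable contributes a factor $1/\ell_i(z)$. Since $\det G_I\le1$ and $\sqrt{2\pi}<e$, we get $\gamma_I\le e^{|z|^2/2}/\ell_{[m]}(z)$. This proves the stated bound.

We now prove the formula. Fix $w\in\R^n$. For $t\in[0,\infty)^m$ define
\[
x(t)=w+A^\top t,\qquad v(t)=\big(t_i\,\ell_i(x(t))\big)_{i\in[m]}.
\]
The Jacobian determinant of $v$ is
\begin{equation}\label{eq:jac}
J(t)=\det\big(\diag\,\ell(x(t))+\diag(t)\,G\big)=\sum_I\det G_I\,\Big(\prod_{i\in I}t_i\Big)\,\ell_{[m]\setminus I}(x(t)).
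\end{equation}
We also have
\begin{equation}\label{eq:proper}
\sum_iv_i(t)=\la t,\ell(z)\ra+\la A^\top t,w-z\ra+|A^\top t|^2\ge\la t,\ell(z)\ra-|w-z|^2/4.
\end{equation}
Hence preimages of compact sets under $v$ are compact. The boundary of $[0,\infty)^m$ is mapped into the coordinate hyperplanes. So for each open orthant $O\subseteq\R^m$, the set $v^{-1}(O)$ is open in $\R^m$, and $v:v^{-1}(O)\to O$ is proper. This map therefore has a topological degree, which equals $\sum_{t\in v^{-1}(y)}\sign\,J(t)$ for almost every $y\in O$.

If $O$ is not the positive orthant, it contains points with arbitrarily negative coordinate sum. By~\eqref{eq:proper} these points are not attained, so the degree is $0$.

If $O$ is the positive orthant, then $J>0$ on $v^{-1}(O)$ by~\eqref{eq:jac}. The solutions of $v(t)=y$ are the critical points on $(0,\infty)^m$ of the strictly convex function
\[
\tfrac12|A^\top t|^2+\la t,\ell(w)\ra-\sum_iy_i\log t_i .
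\]
Its first two terms add up to at least $\la t,\ell(z)\ra-|w-z|^2/2$, so it tends to $+\infty$ at the boundary and at infinity. There is thus exactly one solution, and the degree is $1$.

The sets $v^{-1}(O)$ cover $(0,\infty)^m$ up to a null set. On $v^{-1}(O)$ the vector $\ell(x(t))$ has the sign pattern of $O$, so $F(x(t))$ is constant there. The function $e^{-\sum_iy_i}$ has integral $1$ over the positive orthant. Changing variables to $y=v(t)$, we obtain
\[
\int_{(0,\infty)^m}F(x(t))\,J(t)\,e^{-\la t,\ell(x(t))\ra}\,dt=F_\Gamma .
\]
We average this identity over $w\sim N(0,I_n)$. By~\eqref{eq:proper}, all integrals converge absolutely. For fixed $t$, substitute $x=w+A^\top t$ and note that
\[
\varphi(x-A^\top t)\,e^{-\la t,\ell(x)\ra}=\varphi(x)\,e^{-|A^\top t|^2/2-\la b,t\ra}.
\]
Expanding $J$ by~\eqref{eq:jac} gives the formula.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
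The difference $F=f-g$ is a function of $m=2k$ halfspaces. After changing the signs of some $\ell_i$, Proposition~\ref{prop:inv} applies to any nonempty cell $\Gamma$. It gives $\E[1_\Gamma|F\ell_{[m]}|]\le\sum_S|\E[F\ell_S]|$. Summing over the cells yields the following substitute for~\eqref{eq:chow}:
\begin{equation}\label{eq:gchow}
\E\big|F\,\ell_{[m]}\big|\le2^m\sum_{S\subseteq[m]}\big|\E[F\ell_S]\big|.
\end{equation}
Let $\beta=\prod_i(1+|b_i|)$. By H\"older's inequality, $\|\ell_S\|_2\le\prod_{i\in S}(\sqrt{2m}+|b_i|)$. So the right side of~\eqref{eq:gchow} is at most $2^m(1+\sqrt{2m})^m\,\beta\,\chow_m(f,g)$.

For the left side, note that $\E|\ell_i|\ge(1+|b_i|)/3$, and let $\tau=\eps/(12c_0m)$. By Fact~\ref{fact:cw}, outside an event of probability at most $\eps/4$ we have $|\ell_i|\ge\tau(1+|b_i|)$ for all $i$. As $|F|\le2$, the left side is at least $\frac\eps2\tau^m\beta$. Comparing the two bounds proves the theorem.
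\end{proof}

\begin{remark}\label{rem:tight}
On the line, any step function with $2k$ breakpoints is, after scaling, a difference of two $[-1,1]$-valued functions of $k$ halfspaces. For fixed breakpoints these step functions form a space of dimension $2k+1$. A nonzero one is therefore orthogonal to all polynomials of degree less than $2k$, so the degree in Theorem~\ref{thm:gauss} is optimal. Next, let $F=\sum_{j=0}^{2k-2}(-1)^j\binom{2k-2}{j}1_{[j\delta,(j+1)\delta]}$. Then $\E|F|=\Theta_k(\delta)$, while $\E[Fq]=O_{k,q}(\delta^{2k-1})$ for every polynomial $q$. So the exponent of $\eps$ must be at least $2k-1$. For Boolean functions, the pair $\pm\sign(x_1\cdots x_k)$ shows that degree at least $k$ is needed.
\end{remark}

\section{Lower Bounds}\label{sec:lower}

\subsection{Log-Concave Distributions: Proof of Theorem~\ref{thm:lower}}

We build a convex region with $2^s$ corners whose sizes can be prescribed independently. We then assign each monomial to a corner that dominates its integral.

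\paragraph{The Corners.}
Write points of $\R^{s+2}$ as $\xi=(x,z,y)$, with $x\in\R^s$. For $\sigma\in\{\pm1\}^s$, let
\[
\Omega=\{y^2<z,\ |x_i|<(1+1/s)z\text{ for all }i\},
\qquad
\Gamma_\sigma=\{\xi\in\Omega:\sigma_ix_i>z\text{ for all }i\}.
\]
These sets are open and convex, and the corners $\Gamma_\sigma$ are disjoint. All of them are invariant under $y\mapsto-y$ and under the dilations $T_t\xi=(t^2x,t^2z,ty)$, which have determinant $t^{2s+3}$.

The linear form $\Lambda_\sigma=\la\sigma,x\ra-(s-\frac12)z$ is greater than $z/2$ on $\Gamma_\sigma$ and less than $-z/2$ on every other corner. Define a convex function by
\[
V_\sigma(\xi)=\max\Big\{0,\ \Lambda_\sigma+\frac1{8s}\Big(y^2+\sqrt{1+|x|^2+z^2}-1\Big)\Big\}\quad\text{if }\Lambda_\sigma<1,
\]
and $V_\sigma(\xi)=+\infty$ otherwise. On $\Omega$, the expression in parentheses lies between $0$ and $2z+|x|\le4sz$. Hence $V_\sigma$ vanishes on every corner other than $\Gamma_\sigma$. On the bounded open set $B_\sigma=\Gamma_\sigma\cap\{\Lambda_\sigma<1\}$, it is smooth with positive definite Hessian. It is even in $y$.

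\paragraph{Assigning Monomials to Corners.}
We work on $\Omega\times\Omega$, with points $(\xi,\xi')$. For a monomial $q$ of degree at most $d$, define $\omega(q)\in\Z_{>0}^2$ by
\[
(tt')^{2s+3}\,q(T_t\xi,T_{t'}\xi')=t^{\omega_1(q)}\,(t')^{\omega_2(q)}\,q(\xi,\xi').
\]
Let $u_1,\dots,u_J$ be the distinct values of $\omega(q)/|\omega(q)|$, and let $\mathcal Q_j$ be the set of these monomials that have value $u_j$. Since $J\le(2d+1)^2\le2^s$, we can choose distinct $\sigma_1,\dots,\sigma_J\in\{\pm1\}^s$.

The vectors $\omega(q)$ for $q\in\mathcal Q_j$ are integer multiples of one primitive vector, so they take at most two values modulo $2$. The pair of exponents of $y$ and $y'$ in $q$ is congruent to $\omega(q)+(1,1)$ modulo $2$. So there is $(a_j,b_j)\in\{0,1\}^2$ that differs modulo $2$ from this pair for every $q\in\mathcal Q_j$. Put
\[
F=\sum_{j=1}^J1_{\Gamma_{\sigma_j}\times\Gamma_{\sigma_j}}\cdot\sign(y)^{a_j}\,\sign(y')^{b_j}.
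\]
On $\Omega\times\Omega$, this is a $\{0,\pm1\}$-valued function of the signs of the $4s+2$ forms $\pm x_i-z$, $\pm x_i'-z'$, $y$ and $y'$. Thus $2F=f-g$ there, for two Boolean functions $f,g$ of these halfspaces.

\paragraph{The Density.}
Let $B_j=B_{\sigma_j}\times B_{\sigma_j}$ and $V_j(\xi,\xi')=V_{\sigma_j}(\xi)+V_{\sigma_j}(\xi')$. Fix a nonzero smooth function $\chi_j\ge0$ with compact support in $B_j\cap\{y,y'>0\}$. For a large parameter $\lambda$, let $S_j=T_{\lambda^{u_{j,1}}}\times T_{\lambda^{u_{j,2}}}$. Let $\Omega_\lambda$ be the intersection of $\Omega\times\Omega$ with an open ball containing all the sets $S_jB_j$. Given polynomials $r_j$ in the span of $\mathcal Q_j$, define
\[
\rho=1_{\Omega_\lambda}\exp\Big(-\sum_jV_j\circ S_j^{-1}\Big)+\sum_j(\chi_jr_j)\circ S_j^{-1}.
\]
The first term is log-concave, and the set on which it is positive is open and convex. On $\Gamma_{\sigma_j}\times\Gamma_{\sigma_j}$ we have $\rho\circ S_j=e^{-V_j}+\chi_jr_j$, which vanishes outside $B_j$.

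Suppose that the coefficients of the $r_j$ are below a suitable threshold, which does not depend on $\lambda$. Then $-\log(e^{-V_j}+\chi_jr_j)$ is defined and has positive definite Hessian on $B_j$. Convexity on an open convex set is a local property, so $\rho$ is then proportional to a log-concave density.

It remains to choose small $r_j$ for which all moments of $F$ of degree at most $d$ vanish. For each monomial $q$, a change of variables gives
\begin{equation}\label{eq:system}
\int Fq\,\rho=\sum_{j=1}^J\lambda^{\la\omega(q),u_j\ra}\Big(\int_{B_j}Fq\,e^{-V_j}+\int\chi_jr_jq\Big).
\end{equation}
The integrals on the right do not involve $\lambda$. Let $q\in\mathcal Q_i$. The exponent $\la\omega(q),u_j\ra$ has its unique maximum $|\omega(q)|$ at $j=i$. Also $\int_{B_i}Fq\,e^{-V_i}=0$, because the integrand is odd in $y$ or in $y'$.

Divide~\eqref{eq:system} by $\lambda^{|\omega(q)|}$ and set it equal to zero, for each $q$. This is a square linear system for the coefficients of the $r_j$. As $\lambda\to\infty$, it converges to the homogeneous system
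\[
\int\chi_ir_iq=0\qquad(i\in[J],\ q\in\mathcal Q_i).
\]
The matrix of the limiting system is block diagonal, and its blocks are positive definite Gram matrices. So for large $\lambda$ our system has a solution, and this solution tends to $0$. Under the resulting log-concave distribution, $\chow_d(f,g)=0$ and $\dist(f,g)>0$.\qed

\subsection{The Hypercube: Proof of Theorem~\ref{thm:cube}}

We use $\{0,1\}$-valued variables. Call two distributions \emph{$d$-indistinguishable} if they have the same marginal on every set of $d$ coordinates. It suffices to find two disjoint intersections of two halfspaces that have the same positive size and whose uniform distributions are $d$-indistinguishable.

\paragraph{Step 1: Two Indistinguishable Sets.}
Minsky and Papert~\cite{MP} showed that the AND $T$ of two majorities on sufficiently many disjoint variables is not a degree-$d$ PTF. By linear programming duality, there are $d$-indistinguishable distributions $\pi_1$ and $\pi_0$, with rational probabilities, supported on $T^{-1}(1)$ and $T^{-1}(0)$ respectively. On pairs $x=(x',x'')$, let $\pi^+=\pi_1\times\pi_0$ and $\pi^-=\pi_0\times\pi_1$. These are $d$-indistinguishable and have disjoint supports.

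Choose integers $c(x)\in[0,2^b]$ proportional to $\pi^+(x)+\pi^-(x)$. Let $A$ be the set of strings $u=(x,s_0,\dots,s_d)$, with $s_i\in\{0,1\}^b$, such that $s_0\oplus\dots\oplus s_d$ is the binary expansion of an integer less than $c(x)$. Then $A$ is the disjoint union of
\[
A^+=A\cap\{T(x')=1\}\qquad\text{and}\qquad A^-=A\cap\{T(x'')=1\},
\]
and $|A^+|=|A^-|$. For $u$ uniform in $A^\pm$ we have $x\sim\pi^\pm$. Given $x$, any $d$ of the blocks $s_i$ are independent and uniform. So the uniform distributions on $A^+$ and $A^-$ are $d$-indistinguishable.

\paragraph{Step 2: A Locally Hidden Certificate for $A$.}
By Barrington's theorem~\cite{Barrington}, there are $S_5$-valued functions $g_1,\dots,g_L$, each depending on at most one bit of $u$, such that $g_1(u)\cdots g_L(u)=1$ if and only if $u\in A$. Padding with identities, we may assume $L>d+2$.

Consider the cylindrical grid with vertex set $\Z_L\times\{0,\dots,d\}$. Its \emph{faces} are the $Ld$ unit squares and a \emph{lid}, bounded by the cycle at level $d$. A \emph{certificate} for $u$ labels the oriented edges by elements of $S_5$, with inverse labels on opposite orientations, so that:
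\begin{itemize}
\item the product of the labels around each face is $1$;
\item the edge from $(i-1,0)$ to $(i,0)$ has label $g_i(u)$.
\end{itemize}
The faces form a disk. So the first condition says that each edge $(a,a')$ has label $\phi(a)^{-1}\phi(a')$, for a unique $S_5$-valued function $\phi$ on the vertices with $\phi(0,0)=1$. If $u\notin A$, there is no certificate. If $u\in A$, then $\phi(i,0)=g_1(u)\cdots g_i(u)$ is forced and all other values of $\phi$ are free. In particular, all $u\in A$ have the same number of certificates.

\begin{claim}\label{claim:hide}
Fix $j\le d$ faces. For $u\in A$, the joint distribution of their labels in a uniformly random certificate depends only on a fixed set of at most $j$ bits of $u$.
\end{claim}

\begin{proof}
Group the faces into components, two faces being adjacent if they share a vertex. Given $u$, the labels of different components are independent. On a component with no vertex at level $0$, the function $\phi$ is uniform. A component with a vertex at level $0$ cannot contain the lid, since that would take $d+1$ faces. If it has $j'$ squares, it lies above an arc of at most $j'$ edges at level $0$. Multiply $\phi$ on the left by a constant, so that it equals $1$ at the start of this arc. This changes neither the labels nor the distribution of the free values. The forced values on the arc now depend on at most $j'$ of the $g_i(u)$.
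\end{proof}

\paragraph{Step 3: Linear Equations.}
In addition to $u$, introduce one indicator bit for each face and each labeling of its edges with product $1$. Require that each face has exactly one indicator equal to $1$, that two faces sharing an edge give it the same label, and that the $i$-th edge at level $0$ has label $g_i(u)$. These requirements are linear equations with integer coefficients, because for each $g\in S_5$ the indicator of $g_i(u)=g$ is an affine function of one bit. Their Boolean solutions form a set $Z$ whose elements correspond to strings $u\in A$ together with a certificate.

Let $Z^\pm$ consist of the solutions with $u\in A^\pm$. These two sets are disjoint and have the same positive size. By Claim~\ref{claim:hide} and Step 1, their uniform distributions are $d$-indistinguishable.

Adding the equations with rapidly growing integer weights gives one integer-valued affine function $\ell$ with $Z=\{\ell=0\}$. Write $\{T(x')=1\}=\{\ell_1>0,\ \ell_2>0\}$. For large $\theta$,
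\[
Z^+=\{\ell_1+\theta\ell>0\}\cap\{\ell_2-\theta\ell>0\},
\]
and $Z^-$ has a similar description.\qed

\begin{remark}
The same example shows that halfspaces cannot be replaced by PTFs in Theorem~\ref{thm:gauss}, with any degree bound independent of $n$. Pass to $\pm1$ variables, and perturb the four hyperplanes so that they miss the cube. For small $\eta$, the set $Y=\{\sum_i(x_i^2-1)^2<\eta\}$ consists of $2^n$ reflected copies of a small neighborhood of $(1,\dots,1)$. The Gaussian integral of $x^\alpha$ over the copy at $\sigma$ is $\sigma^\alpha$ times a constant independent of $\sigma$. Intersecting $Y$ with each of the two polyhedra therefore gives two disjoint sets of positive measure with the same degree-$d$ Gaussian Chow parameters.
\end{remark}

\section{Algorithmic Applications}\label{sec:apps}

\subsection{The Chow Parameters Problem: Proof of Theorem~\ref{thm:alg}}

The algorithm finds a low-dimensional subspace on which some member of the class matches the input, and then searches that subspace exhaustively.

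Let $d=2k$, and let $f^{\le d}$ be the projection of $f$ onto the polynomials of degree at most $d$. We view the input as such a polynomial $\alpha$, with $\|\alpha-f^{\le d}\|_2\le\kappa$. If $n\le2k$, set $U'=\R^n$ and $f'=f$, and go directly to the search below.

Otherwise, let $V$ be a $k$-dimensional subspace containing the normal vectors of $f$. Let $U$ be spanned by the top $k$ eigenvectors of $\E[\nabla\alpha\,\nabla\alpha^\top]$. Writing $\Pi$ for orthogonal projections, we have
\[
\E|\Pi_{U^\perp}\nabla\alpha|^2\le\E|\Pi_{V^\perp}\nabla\alpha|^2\le\E|\nabla(\alpha-f^{\le d})|^2\le d\kappa^2.
\]
By the Gaussian Poincar\'e inequality, $\alpha$ is within $L^2$ distance $\sqrt d\,\kappa$ of a function of $\Pi_Ux$. Let $U'$ be any $2k$-dimensional subspace containing $U$. There is an orthogonal map $Q$ that fixes $U$ pointwise and maps $V$ into $U'$. The function $f'=f\circ Q^{-1}$ has its normal vectors in $U'$, and
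\[
\|\alpha-(f')^{\le d}\|_2\le\|\alpha-\alpha\circ Q^{-1}\|_2+\kappa\le(2\sqrt d+1)\kappa.
\]

Take a net of $(k/\kappa)^{O(k)}$ halfspaces with normal vectors in $U'$, such that every halfspace of this kind differs from one of them on a set of measure at most $\kappa^2/(4k)$. For each $k$-tuple from the net, estimate the Chow parameters of its at most $2^k$ cells to Euclidean error $\kappa/2^k$ by sampling in $U'$. Then use constrained least squares to choose values in $[-1,1]$ for the cells that best fit $\alpha$. Only the Hermite coefficients of $\alpha$ along $U'$ enter this step.

One of the candidates is within $L^2$ distance $\kappa$ of $f'$. So the best function $g$ found satisfies $\chow_d(f,g)=O(\sqrt d\,\kappa)$. If the constant in the definition of $\kappa$ is large enough, Theorem~\ref{thm:gauss} gives $\dist(f,g)\le\eps/2$. We output $h=\sign(g)$, which satisfies $|f-h|\le2|f-g|$ pointwise. Computing $U'$ and the relevant coefficients takes $\poly(n^k)$ operations, and the search takes $(k/\kappa)^{O(k^2)}=(2k/\eps)^{O(k^3)}$.\qed

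\subsection{Learning with Restricted Attention and with Nasty Noise}

In the $d$-RFA model of Ben-David and Dichterman~\cite{BD}, the learner names $d$ coordinates before each example is drawn, and sees only those coordinates and the label.

\begin{corollary}\label{cor:rfa}
Let $d$ be as in Theorem~\ref{thm:main}. Under any known log-concave product distribution, $[-1,1]$-valued $(M,r)$-piecewise functions can be learned to distance $\eps$ in the $d$-RFA model, with probability $9/10$, from $(2nd/\eps)^{O(d)}$ examples.
\end{corollary}

\begin{proof}
Products of univariate orthonormal polynomials give an orthonormal basis of size at most $(n+1)^d$, and each element $q$ depends on at most $d$ coordinates. Each $fq$ has variance at most $1$. So empirical averages estimate the Chow parameters to Euclidean error $\frac13(\eps/(Cd))^{2d+1}$ within the stated number of examples. By Theorem~\ref{thm:main}, any member of the class that matches the estimates to this error is $\eps$-close to $f$.
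\end{proof}

With nasty noise of rate $\eta$, an adversary inspects the sample and replaces an $\eta$ fraction of the labeled examples arbitrarily. In this model, \cite[Theorem 1.1]{DKS} estimates the degree-$d$ Gaussian Chow parameters of any bounded function to error $O_d(\eta\log^{d/2}(1/\eta))$, with high probability and in time $\poly(n^d,1/\eta)$. Passing these estimates to Theorem~\ref{thm:alg} gives the following.

\begin{corollary}\label{cor:nasty}
For every fixed $k$, Boolean functions of $k$ halfspaces can be properly learned under $N(0,I_n)$ with nasty noise of rate $\eta$, in time $\poly(n,1/\eta)$ and to error $O_k\big(\eta^{1/(2k+1)}\sqrt{\log(1/\eta)}\big)$.
\end{corollary}

\section{Conclusions and Open Problems}\label{sec:conc}

We have shown that, under log-concave distributions, a partition into few convex pieces can take the place of a sign-representing polynomial in Chow's theorem. The main question left open is algorithmic: given samples from an arbitrary log-concave $\mu$ and approximate degree-$d$ Chow parameters, can an $(M,r)$-piecewise function be reconstructed in time $\poly(n,1/\eps)$ for fixed $M$ and $r$? It would also be interesting to find the right exponent of $M$ in Theorem~\ref{thm:main}, which lies between $1$ and $6$. Finally, Theorems~\ref{thm:lower} and~\ref{thm:gauss} raise the question of which log-concave distributions admit degree $\poly(k)$ for functions of $k$ halfspaces. We do not know whether all log-concave product distributions do.

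\end{document}
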